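# The Asymptotic Price of Nesterov Extrapolation on a Fixed Composite Strong-Weak Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

On non-degenerate composite problems, a local linear convergence factor $r$ of the proximal gradient method is known to become $\sqrt r$ for Nesterov's accelerated proximal gradient method (NAPG) with momentum tending to one. We compare the two methods on a fixed problem without non-degeneracy. The step size is at most $1/L$, the minimizer is unique, and the strong convexity modulus of the smooth term is at least the weak convexity modulus of the non-smooth term. If both terms are semialgebraic, the factor of NAPG is at most $r^{1/18}$. If the smooth term is twice differentiable at the minimizer and the non-smooth term is semialgebraic, it is at most $r^{1/4}$, and the exponent $1/4$ is optimal. For general problems no exponent works. For every condition number $L/\beta>1$ and every $\varepsilon>0$, we construct a smooth strongly convex function on the plane on which gradient descent converges as $\mathcal O(\varepsilon^t)$ from every point, while Nesterov's method has factor at least $\sqrt{1-\beta/L}-\varepsilon$ from every point outside a thin double cone. An analogous separation holds for Nesterov's constant momentum.

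**Keywords.** *Nesterov accelerated gradient method, proximal gradient method, Ravine method, Lyapunov analysis, local linear convergence, weakly convex function*

**MSC codes.** *90C25, 65K05, 49M37, 49J52*

## 1 Introduction

We study the composite problem

$$\min_{w\in\mathbb R^n}F(w)=f(w)+g(w),\tag{P}$$

in which $f$ is $\beta$-strongly convex with $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous (l.s.c.) and $\rho$-weakly convex, and $\beta\ge\rho\ge0$.

The proximal gradient method (PGM) iterates the map $P_\gamma(w)=\mathrm{Prox}_{\gamma g}(w-\gamma\nabla f(w))$. Nesterov [16], and Beck and Teboulle [5] in the composite case, showed that an extrapolation step improves its worst-case rate on convex problems from $\mathcal O(1/t)$ to $\mathcal O(1/t^2)$. Barik and Pattanaik [4] considered the extrapolated method with momentum $1-\alpha/t$ for (P) with $\beta>\rho$. They obtained the rate $o(1/t^2)$ for $\alpha>3$ and studied the gradient mapping and the Ravine form of the method, following Attouch and Fadili [1].

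Under strong convexity, the extrapolated method in fact converges linearly. This was proved by Li, Shi and Yuan [12] and by Bao, Chen and Li [3], and Zhang and Yan [23] improved the factor of [12] in the smooth case. For constant momentum, Li and Wang [13] proved linear convergence over the whole parameter range, and Pokutta and Stellato [19] found the exact worst-case factor for the standard tuning. Under quadratic growth, Aujol, Dossal and Rondepierre [2] obtained polynomial rates for each fixed $\alpha$. These results bound the worst case over a class of problems. They do not compare the two methods on a given problem, where either may be much faster than the class bound.

Such a comparison is known when the iteration can be linearized at the solution. O'Donoghue and Candès [18] treated quadratics. Tao, Boley and Zhang [20] treated the LASSO under strict complementarity, and Liang, Fadili and Peyré [14] treated partly smooth $g$ under a non-degeneracy condition. In these settings, momentum tending to one turns the local factor $r$ of PGM into $\sqrt r$. The extrapolated method then needs twice as many steps per digit of accuracy.

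Our motivation comes from [4], which recalls that PGM is already linearly convergent on the class studied there. It is then natural to ask how much can be lost, on one and the same problem, by adding the extrapolation. We answer this question for the scheme

$$(\mathrm{NAPG})\quad\begin{cases}v_t=\zeta_t+\alpha_t(\zeta_t-\zeta_{t-1}),\\ \zeta_{t+1}=P_\gamma(v_t),\end{cases}\qquad t\ge0,\quad \zeta_{-1}=\zeta_0 .$$

### 1.1 Contribution

Suppose that (P) has a unique minimizer, $\gamma\le1/L$, $\gamma\rho<1$, and $\alpha_t\to1$ as in condition $(M_1)$ below. Let $r$ be the local linear factor of PGM on the given problem.

- If $\nabla f$ and $\mathrm{Prox}_{\gamma g}$ have directional derivatives at the solution, as they do for semialgebraic data, then NAPG has factor at most $r^{1/18}$ from every starting point. If one of the two derivatives is linear, as for $f\in\mathcal C^2$, the factor is at most $r^{1/4}$ (Theorem 7). Neither non-degeneracy nor $\beta>\rho$ is needed.
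- The exponent $1/4$ is optimal, already in $\mathbb R^3$ with a strongly convex quadratic $f$ and a piecewise linear-quadratic $g$ (Theorem 10). In particular, the square-root law fails on degenerate problems.
- Without directional differentiability the loss is unbounded. On a smooth strongly convex function on $\mathbb R^2$, the factor $r$ can be arbitrarily small while NAPG is essentially as slow as on the slowest quadratic of the class, from every start outside a thin double cone (Theorem 12). The loss is also unbounded for every other positive limit of the momentum.

### 1.2 Paper organization

Section 2 builds Lyapunov functions for the limiting iteration at the minimizer, and Section 3 transfers the resulting bounds to NAPG. Section 4 shows that the exponent $1/4$ is optimal. Section 5 constructs the example with unbounded loss. Section 6 treats the gradient mapping and the Ravine method.

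### 1.3 Basic definitions and preliminaries

We write $\mathrm{Prox}_{\gamma g}(w)=\arg\min_z\{g(z)+\frac1{2\gamma}\|z-w\|^2\}$ and $s_+=\max\{s,0\}$. The standing conditions are

$$(K)\quad\begin{cases}g\text{ is proper and l.s.c., and }g+\frac\rho2\|\cdot\|^2\text{ is convex};\\ \nabla f\text{ is }L\text{-Lipschitz, and }f-\frac\beta2\|\cdot\|^2\text{ is convex};\\ \beta\ge\rho\ge0,\text{ and }F\text{ has exactly one minimizer }\zeta^*;\\ 0<\gamma\le1/L\text{ and }\gamma\rho<1,\end{cases}$$

and, for a given $b\in(0,1]$,

$$(M_b)\qquad 0\le\alpha_t\le1,\qquad \alpha_t>0\ \text{ for }t\ge2,\qquad \alpha_t\to b .$$

Condition $(M_1)$ covers FISTA [5], the rule $\alpha_t=\frac{t-1}{t+\alpha-1}$ ($t\ge1$) of [8] for every $\alpha>0$, and the rule $1-\alpha/t$ started at an index larger than $\alpha$.

**Definition 1.** *The factor of a sequence $w_t\to w^*$ is $\limsup_t\|w_t-w^*\|^{1/t}$. The local factor $r$ of PGM is the infimum of all $\tau>0$ for which there are a constant $C$ and a neighbourhood $U$ of $\zeta^*$ with*

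$$\|P_\gamma^k(w)-\zeta^*\|\le C\tau^k\|w-\zeta^*\|\qquad(w\in U,\ k\ge0).$$

If NAPG has factor $\lambda$ and $r,\lambda\in(0,1)$, then $\log r/\log\lambda$ is the asymptotic number of NAPG steps that match one step of PGM.

**Definition 2.** *Condition $(D)$ holds if $\nabla f$ has one-sided directional derivatives at $\zeta^*$ and $\mathrm{Prox}_{\gamma g}$ has them at $\zeta^*-\gamma\nabla f(\zeta^*)$. Condition $(D^+)$ holds if, in addition, at least one of these two derivatives is linear in the direction.*

**Remark 1.** A Lipschitz semialgebraic map has directional derivatives, because its difference quotients are bounded semialgebraic functions of one variable [9]. The derivative is again semialgebraic. Hence $(D)$ holds when $f$ and $g$ are semialgebraic. Condition $(D^+)$ holds when $f$ is twice differentiable at $\zeta^*$ and $g$ is semialgebraic, which includes the $\ell_1$, nuclear norm, MCP and SCAD penalties. It also holds when $f$ is semialgebraic and $g=0$.

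We use Moreau's characterization [15]. A map is the proximal map of a proper l.s.c. convex function if and only if it is nonexpansive and is the gradient of a convex function $\Psi$. In that case it is the proximal map of $\Psi^*-\frac12\|\cdot\|^2$.

The first lemma is the usual transfer of curvature between the two terms; see, for example, [22].

**Lemma 1.** *Under $(K)$, the functions*

$$\varphi=\frac{\gamma}{1-\gamma\rho}\Big(f-\frac\rho2\|\cdot\|^2\Big),\qquad \psi=\frac{\gamma}{1-\gamma\rho}\Big(g+\frac\rho2\|\cdot\|^2\Big)$$

*are convex, $\nabla\varphi$ is nonexpansive, and $P_\gamma=\mathrm{Prox}_\psi\circ(I-\nabla\varphi)$. The map $P_\gamma$ fixes $\zeta^*$ and is Lipschitz with constant $\frac{1-\gamma\beta}{1-\gamma\rho}\le1$.*

*Proof.* We have $I-\nabla\varphi=(I-\gamma\nabla f)/(1-\gamma\rho)$, and completing the square gives $\mathrm{Prox}_\psi(w)=\mathrm{Prox}_{\gamma g}((1-\gamma\rho)w)$. The remaining claims follow from $(K)$. □

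**Lemma 2.** *Assume $(K)$ and $(D)$. Let $D_1$ be the directional derivative of $I-\nabla\varphi$ at $\zeta^*$, let $D_2$ be that of $\mathrm{Prox}_\psi$ at $\zeta^*-\nabla\varphi(\zeta^*)$, and put $D=D_2\circ D_1$. Then, for each fixed $k$,*

$$P_\gamma^k(\zeta^*+x)=\zeta^*+D^kx+o(\|x\|).\tag{1}$$

*Moreover, $D_i$ is nonexpansive and $D_i=\nabla\Psi_i$, where $\Psi_i\ge0$ is convex and positively homogeneous of degree two. For all $x,y$,*

$$\|D_ix\|^2\le\langle D_ix,x\rangle=2\Psi_i(x)\le\|x\|^2,\qquad \langle D_ix,y\rangle\le2\sqrt{\Psi_i(x)\Psi_i(y)}.\tag{2}$$

*Proof.* The difference quotients that define $D_i$ are nonexpansive gradients of convex functions. They converge pointwise, hence locally uniformly, and so do their potentials normalized to vanish at $0$. This gives the properties of $\Psi_i$, and Equation (1) follows by composition.

The first chain in Equation (2) follows from firm nonexpansiveness and Euler's identity. Convexity gives $\langle D_ix,sy\rangle\le\Psi_i(x)+s^2\Psi_i(y)$ for $s>0$. Optimizing in $s$ gives the last inequality. □

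We also use Euler's identity for subgradients: if $H$ is convex and positively homogeneous of degree two and $\xi\in\partial H(x)$, then $\langle\xi,x\rangle=2H(x)$.

## 2 Lyapunov analysis

We start with a descent lemma that retains the subgradient at the new point. Refinements of this type are standard in tight analyses of PGM; compare [21].

**Lemma 3.** *Let $\varphi$ be convex with nonexpansive gradient, let $\psi$ be proper, l.s.c. and convex, and put $H=\varphi+\psi$. If $x^+=\mathrm{Prox}_\psi(y-\nabla\varphi(y))$, then there is $s\in\partial H(x^+)$ such that, for all $w$,*

$$H(x^+)+\tfrac12\|s\|^2+\tfrac12\|x^+-w\|^2\le H(w)+\tfrac12\|y-w\|^2.\tag{3}$$

*Proof.* Put $u=y-x^+$ and $e=\nabla\varphi(x^+)-\nabla\varphi(y)$. Then $u-\nabla\varphi(y)\in\partial\psi(x^+)$, so $s=u+e\in\partial H(x^+)$. By [17, Theorem 2.1.5] and convexity,

$$\begin{aligned}\varphi(x^+)&\le\varphi(y)-\langle\nabla\varphi(y)+e,u\rangle-\tfrac12\|e\|^2,\\ \varphi(y)&\le\varphi(w)+\langle\nabla\varphi(y),y-w\rangle,\\ \psi(x^+)&\le\psi(w)+\langle u-\nabla\varphi(y),x^+-w\rangle.\end{aligned}$$

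Adding gives $H(x^+)\le H(w)+\langle u,x^+-w\rangle+\frac12\|u\|^2-\frac12\|s\|^2$, which is Equation (3). □

In the rest of this section we assume $(K)$ and $(D)$. The next lemma computes $r$. Its proof uses the monotonicity that underlies nonlinear power methods [7].

**Lemma 4.** *The factor $r$ is the smallest $r_0\ge0$ such that $\Psi_2(D_1x)\le r_0\Psi_1(x)$ for all $x$. Consequently, $\|Dx\|\le\sqrt r\,\|x\|$, and the function $H_0=\Psi_2^*-\Psi_1$ satisfies $H_0\ge\frac{1-r}2\|\cdot\|^2$.*

*Proof.* Along an orbit $w_k=D_1x_k$, $x_{k+1}=D_2w_k$, put

$$A_k=2\Psi_1(x_k)=\langle x_k,w_k\rangle,\qquad B_k=2\Psi_2(w_k)=\langle w_k,x_{k+1}\rangle .$$

Equation (2) gives

$$B_k^2\le A_kA_{k+1},\qquad A_{k+1}^2\le B_kB_{k+1},\qquad \|x_{k+1}\|^2\le B_k,\qquad A_k\le\|x_k\|^2.\tag{4}$$

If $B_0>0$, then all terms of $A_0,B_0,A_1,B_1,\dots$ are positive and their successive ratios are nondecreasing. Hence $\|x_k\|^2\ge(B_0/A_0)^{2k}A_0$. On the other hand, Equation (1) and Definition 1 give

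$$\|D^kx\|\le C_\tau\tau^k\|x\|\qquad(\tau>r).\tag{5}$$

Thus $B_0/A_0\le r$, and so $r_0\le r$.

Conversely, $B_k\le r_0A_k$ and Equation (4) give $A_{k+1}\le r_0^2A_k$. Therefore $\|D^kx\|\le r_0^{k-1/2}\|x\|$ for $k\ge1$. Given $\tau>r_0$, choose $k$ with $r_0^{k-1/2}<\tau^k$. By Equation (1), $\|P_\gamma^k(w)-\zeta^*\|\le\tau^k\|w-\zeta^*\|$ on a small ball around $\zeta^*$. This ball is invariant under $P_\gamma$, so $r\le\tau$. Hence $r=r_0$.

Finally, let $\Psi_2^*(x)<\infty$. Fenchel's inequality and homogeneity give

$$2\Psi_1(x)=\langle D_1x,x\rangle\le2\sqrt{\Psi_2(D_1x)\Psi_2^*(x)}\le2\sqrt{r\,\Psi_1(x)\Psi_2^*(x)} .$$

So $\Psi_1(x)\le r\Psi_2^*(x)$ and $H_0(x)\ge(1-r)\Psi_2^*(x)\ge\frac{1-r}2\|x\|^2$. □

When $\alpha_t\to1$, the limiting form of NAPG at $\zeta^*$ is the generally nonlinear recursion

$$x_{t+1}=D(2x_t-x_{t-1}).\tag{6}$$

We say that it *decays at rate $\lambda$* if $\|x_t\|\le C\lambda^t(\|x_0\|+\|x_{-1}\|)$ for all its solutions and all $t\ge1$, with one constant $C$.

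**Lemma 5.** *If $r<1$, recursion (6) decays at rate $\exp\big(-\frac{1-r}{6-2r}\big)$ and at rate $r^{1/18}$.*

*Proof.* Put $\mu=1-r$, $\epsilon=\frac{\mu}{4+2\mu}$, $\theta=1+\epsilon$ and $\sigma=\frac{1-\epsilon}{1+\epsilon}$. The map $D$ is the proximal gradient map of the convex functions $\frac12\|\cdot\|^2-\Psi_1$ and $\Psi_2^*-\frac12\|\cdot\|^2$, whose sum is $H_0$. For $s\in\partial H_0(x)$, Euler's identity and Lemma 4 give $\|s\|^2\ge2\mu H_0(x)$. Applying Lemma 3 with $w=\theta x_t$, we get

$$(1+\mu)H_0(x_{t+1})+\tfrac12\|x_{t+1}-\theta x_t\|^2\le\theta^2H_0(x_t)+\tfrac12\|(1-\epsilon)x_t-x_{t-1}\|^2 .$$

We also have the identity

$$\|(1-\epsilon)x_t-x_{t-1}\|^2=\sigma\|x_t-\theta x_{t-1}\|^2+\epsilon^2\big(\|x_{t-1}\|^2-\sigma\|x_t\|^2\big).$$

Define

$$\mathcal W(t)=(1+\mu)H_0(x_t)+\tfrac12\|x_t-\theta x_{t-1}\|^2+\tfrac{\epsilon^2}{2\sigma}\|x_{t-1}\|^2 .$$

Since $\sigma^{-1}-\sigma=\frac{4\epsilon}{1-\epsilon^2}$ and $\frac12\|x_t\|^2\le H_0(x_t)/\mu$, we obtain $\mathcal W(t+1)\le\sigma\mathcal W(t)$, provided that

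$$(1+\epsilon)^3+\frac{4\epsilon^3}{\mu(1-\epsilon)}\le(1-\epsilon)(1+\mu).$$

As $\mu=\frac{4\epsilon}{1-2\epsilon}$, the left side is at most $1+3\epsilon+4\epsilon^2+\epsilon^3$, while the right side equals $1+3\epsilon+\frac{4\epsilon^2}{1-2\epsilon}$. So the condition holds.

Lemma 3 with $w=0$ bounds $\mathcal W(1)$ by a multiple of $\|x_0\|^2+\|x_{-1}\|^2$. Since $\sqrt\sigma\le e^{-\epsilon}$, the first rate follows.

If $r\ge1/16$, then $\log(1/r)\le3(1-r)$, so $e^{-\epsilon}\le r^{1/18}$. If $0<r\le1/16$, Lemma 4 gives $\|x_{t+1}\|\le\sqrt r\,(2\|x_t\|+\|x_{t-1}\|)$. The rate $r^{1/18}$ then follows by induction, because $2r^{4/9}+r^{7/18}\le1$. If $r=0$, then $D=0$. □

Under $(D^+)$ a sharper Lyapunov function is available. Put $\lambda_5=\frac{\sqrt5-1}2$ and

$$m(\lambda)=\begin{cases}\lambda^{-2}-\frac12,&0<\lambda\le\lambda_5,\\[2pt] \dfrac{(1-\lambda^2)(1+\lambda)^2}{2\lambda^2},&\lambda_5\le\lambda<1.\end{cases}\tag{7}$$

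This is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. For $0<r<1$, let $\Lambda(r)$ be the solution of $1+m(\lambda)=1/r$.

On both branches $1+m(\lambda)<\lambda^{-4}$. On the first this follows from $\lambda^{-2}>2$, and on the second it reduces to $\lambda^2(1+\lambda)^2<2(1+\lambda^2)$. Therefore

$$\Lambda(r)<r^{1/4}.\tag{8}$$

**Lemma 6.** *If $(D^+)$ holds and $0<r<1$, recursion (6) decays at rate $\Lambda(r)$.*

*Proof.* We first reduce the recursion to a single proximal map. A linear $D_i$ is a symmetric matrix $E^2$ with $0\preceq E\preceq I$. Let $j$ be the other index, and put $\Psi=\Psi_j\circ E$ and $S=\nabla\Psi=ED_jE$.

- If $i=1$, set $u_t=Ex_t$. Then $\|x_{t+1}\|\le\|2u_t-u_{t-1}\|$.
- If $i=2$, set $u_{t+1}=ED_1(2x_t-x_{t-1})$. Then $x_{t+1}=Eu_{t+1}$.

In both cases $u_{t+1}=S(2u_t-u_{t-1})$ for $t\ge2$, and it suffices to bound $u_t$.

A maximizer $u$ of $\Psi$ on the unit sphere satisfies $Su=\tau u$ with $\tau=2\Psi(u)$. If $\tau>0$, then $\tau$ is an eigenvalue of $D$, with eigenvector $D_2Eu$ for $i=1$ and $Eu$ for $i=2$. Equation (5) gives $\tau\le r$, so $\Psi\le\frac r2\|\cdot\|^2$.

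Write $\lambda=\Lambda(r)$ and $m=m(\lambda)=1/r-1$. We have shown that $S=\mathrm{Prox}_H$, where $H=\Psi^*-\frac12\|\cdot\|^2$ is convex, positively homogeneous of degree two, and satisfies $H\ge\frac m2\|\cdot\|^2$.

*Case $\lambda\le\lambda_5$.* Put $d_t=u_t-u_{t-1}$ and $\mathcal W(t)=\frac12\|d_t\|^2+\frac1{2\lambda^2}\|u_t\|^2$. Euler's identity gives $\langle u_t+d_t,u_{t+1}\rangle\ge(1+m)\|u_{t+1}\|^2$. Hence

$$\begin{aligned}\mathcal W(t+1)-\lambda^2\mathcal W(t)&\le\Big(\frac1{2\lambda^2}-\frac12-m\Big)\|u_{t+1}\|^2+\langle u_{t+1},d_t\rangle-\frac{\lambda^2}2\|d_t\|^2\\&\le\Big(\frac1{\lambda^2}-\frac12-m\Big)\|u_{t+1}\|^2=0 .\end{aligned}$$

*Case $\lambda>\lambda_5$.* We combine a growth inequality with a convexity inequality between consecutive iterates, as in the multiplier method of [11]. Put

$$c=\frac{\lambda^2+2\lambda-1}2,\qquad a=\frac{1+\lambda^2}{2(\lambda^2+\lambda-1)}=1+\frac{(1-\lambda)(3+\lambda)}{2(\lambda^2+\lambda-1)}>1 .$$

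These numbers satisfy

$$\lambda^2m=1-\lambda^2+2c(\lambda-c),\qquad 2a(2c-\lambda)=1+\lambda^2,\qquad a\lambda^2+(a-1)\lambda^2m=a+2ac^2-2\lambda.\tag{9}$$

Let $X_t=\lambda^{-t}u_t$. By homogeneity, the vector $\Xi=2\lambda^{-1}X_t-\lambda^{-2}X_{t-1}-X_{t+1}$ belongs to $\partial H(X_{t+1})$. Thus $\langle\Xi,X_{t+1}\rangle=2H(X_{t+1})$ and $\langle\Xi,X_t\rangle\le H(X_t)+H(X_{t+1})$. It follows that

$$\langle\Xi,aX_{t+1}-X_t\rangle-(a-1)m\|X_{t+1}\|^2\ge H(X_{t+1})-H(X_t).\tag{10}$$

Define

$$Q(X,Y)=\Big(\frac a2+2ac^2-2\lambda\Big)\|X\|^2-(2ac-1)\langle X,Y\rangle+\frac a2\|Y\|^2 .$$

Comparing coefficients with the help of Equation (9), we find that $\lambda^2$ times the left side of Equation (10) equals

$$Q(X_t,X_{t-1})-Q(X_{t+1},X_t)-\frac a2\|X_{t+1}-2cX_t+X_{t-1}\|^2 .$$

So $\mathcal W(t)=\lambda^2H(X_t)+Q(X_t,X_{t-1})$ is nonincreasing.

Completing the square and using $\lambda^2H\ge\frac14(1-\lambda^2)(1+\lambda)^2\|\cdot\|^2$, we get

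$$\mathcal W(t)\ge\frac a2\Big\|X_{t-1}-\Big(2c-\frac1a\Big)X_t\Big\|^2+\Big[\frac{a-a^{-1}}2-\frac{(1-\lambda^2)(1-\lambda)(3+\lambda)}4\Big]\|X_t\|^2 .$$

The bracket is positive, because $a-a^{-1}\ge a-1\ge\frac12(1-\lambda)(3+\lambda)$. Since $H(Sy)\le\frac12\|y\|^2$, the value $\mathcal W(3)$ is at most a multiple of $\|x_0\|^2+\|x_{-1}\|^2$. Hence $\|X_t\|\le C(\|x_0\|+\|x_{-1}\|)$. □

## 3 Convergence of the iterates

We now return to NAPG itself.

**Theorem 7.** *Assume $(K)$, $(D)$ and $(M_1)$. From every starting point, NAPG converges to $\zeta^*$, and its factor $\lambda$ satisfies:*

*(i) $\lambda\le\min\big\{r^{1/18},\ \exp\big(-\frac{1-r}{6-2r}\big)\big\}$;*

*(ii) if $(D^+)$ holds and $0<r<1$, then $\lambda\le\Lambda(r)<r^{1/4}$.*

*Proof.* Take $H=\varphi+\psi$ from Lemma 1 and put $\mathcal E(t)=H(\zeta_t)+\frac12\|\zeta_t-\zeta_{t-1}\|^2$. For $t\ge1$, Lemma 3 with $w=\zeta_t$ gives

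$$\mathcal E(t+1)+\tfrac12\|s_{t+1}\|^2\le\mathcal E(t),\qquad s_{t+1}\in\partial H(\zeta_{t+1}).$$

So $s_t\to0$. The sublevel sets of $H$ are bounded, because $H$ is convex and l.s.c. with a unique minimizer. Hence $(\zeta_t)$ is bounded, and each of its cluster points minimizes $H$. Thus $\zeta_t\to\zeta^*$. This part uses only $0\le\alpha_t\le1$, so it applies to PGM as well.

There is nothing more to prove when $r=1$. Otherwise, let $\bar\lambda$ be any of the rates in Lemmas 5 and 6. Put $Y_t=(\zeta_t-\zeta^*,\zeta_{t-1}-\zeta^*)$ and $\mathcal A(x,x')=(D(2x-x'),x)$. Equation (1) and $\alpha_t\to1$ give $Y_{t+1}=\mathcal A(Y_t)+o(\|Y_t\|)$. As $\mathcal A$ is Lipschitz, for each fixed $k$ we have

$$\|Y_{t+k}\|\le\|\mathcal A^k(Y_t)\|+o(\|Y_t\|)\le\big(C\bar\lambda^{k-1}+o(1)\big)\|Y_t\|\qquad(t\to\infty).$$

Given $\tau>\bar\lambda$, choose $k\ge2$ with $C\bar\lambda^{k-1}<\tau^k$. Then $\|Y_{t+k}\|\le\tau^k\|Y_t\|$ for all large $t$, so $\lambda\le\tau$. □

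**Remark 2.** If $F$ grows quadratically near $\zeta^*$, then Lemma 3 with $w=\zeta^*$ shows that $r<1$. In particular, Theorem 7(ii) gives a linear rate on every LASSO problem with a unique solution, with or without strict complementarity.

The number $r$ was defined through a bound that is uniform near $\zeta^*$. On semialgebraic problems it is also the supremum of the factors of individual PGM runs. There, Theorem 7 compares the two methods by the same criterion.

**Theorem 8.** *Assume $(K)$ and $(D)$, and let $D_1$ and $D_2$ be semialgebraic. For each $\tau<r$, PGM has factor at least $\tau$ for a nonempty open set of starting points.*

*Proof.* We first show that $D$ has finitely many positive eigenvalues. They form a semialgebraic set, so otherwise they contain an interval. By semialgebraic selection [9], on a subinterval there are $\mathcal C^1$ curves $x(\tau)\ne0$ and $w(\tau)$ with $w=D_1x$ and $\tau x=D_2w$.

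Differentiating $\langle x,w\rangle=2\Psi_1(x)$ gives $\langle x,w'\rangle=\langle x',w\rangle$. Differentiating $\tau\langle x,w\rangle=2\Psi_2(w)$ then gives $\langle x,w\rangle=0$. By Equation (2), $w=0$. So $\tau x=0$, a contradiction.

We may therefore assume that $\tau\in(0,r)$ is not an eigenvalue. Define the cone

$$\mathcal K=\big\{x\ne0:\ 4\Psi_1(x)\ge\tau\|x\|^2,\ \ \Psi_2(D_1x)\ge\tau\Psi_1(x)\big\}.$$

In the notation of Lemma 4, suppose that $B_0\ge\tau A_0>0$. Equation (4) gives $A_1\ge\tau B_0\ge\tau\|x_1\|^2$ and $B_1\ge\tau A_1$.

If $B_1=\tau A_1$, then also $A_1=\tau B_0=\tau^2A_0$. The convexity inequality of $\Psi_1$ between $x_0$ and $x_1/\tau$ is then an equality. This forces $w_1=\tau w_0$ and $Dx_1=\tau x_1$, which is excluded. Hence $x_1$ lies in the interior of $\mathcal K$.

By Lemma 4 such an $x_0$ exists, so this interior is nonempty. Moreover, $D$ maps the compact set $\mathcal K\cap\{\|x\|=1\}$ into it. By Equation (1) and nonexpansiveness, every PGM orbit that starts in $\zeta^*+\mathcal K$ close enough to $\zeta^*$ stays in that set. Along such an orbit, each step multiplies $\Psi_1(\cdot-\zeta^*)$ by at least $\tau^2-o(1)$. Its factor is therefore at least $\tau$. □

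## 4 Optimality of the exponent 1/4

We construct runs of NAPG that spiral along the vertex rays of a regular polygon. Regular polygons were used in [10] to build heavy-ball cycles, and contracting spirals are the extremal trajectories in [19]. Here the corners of the polygon lock the rotation angle, which makes the spiral stable under a varying momentum.

Identify $\mathbb R^2$ with $\mathbb C$. Fix an integer $N\ge5$, and put

$$\theta=\frac{2\pi}N,\qquad e_t=e^{it\theta},\qquad \lambda_N=2\cos\frac\theta2-1 .$$

Let $\mathcal N$ be the gauge of the polygon with vertices $e_1,\dots,e_N$. Given $\lambda\in(\cos\theta,\lambda_N)$, define $\bar m$ by

$$(1+\bar m)\lambda^2=2\lambda\cos\theta-\cos2\theta,\tag{11}$$

and set

$$H(u)=\frac{\bar m-m_0}2\,\mathcal N(u)^2+\frac{m_0}2|u|^2 .$$

**Lemma 9.** *Assume $(M_1)$. Then $\bar m>0$, and there are an open interval $I\subset(0,1)$ containing $\lambda$ and an index $t_0\ge1$ such that the following holds for all sufficiently small $m_0>0$.*

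*Let $u_{t+1}=\mathrm{Prox}_H(u_t+\alpha_t(u_t-u_{t-1}))$ for $t\ge t_1$, where $t_1\ge t_0$. Suppose that $u_t=R_te_t$ with $R_t>0$ for $t=t_1-1$ and $t=t_1$, and that $R_{t_1}/R_{t_1-1}\in I$. Then $u_t=R_te_t$ with $R_t/R_{t-1}\in I$ for all $t\ge t_1$, and $R_t/R_{t-1}\to\lambda$.*

*Proof.* Equation (11) says that $\bar m\lambda^2=\sin^2\theta-(\lambda-\cos\theta)^2$. The condition $\lambda<\lambda_N$ says that $(1+\lambda)^2<2(1+\cos\theta)$. Together they give

$$0<2(1+\cos\theta)(\lambda-\cos\theta)<\bar m\lambda^2.\tag{12}$$

For $R>0$ and $0\le m_0<\bar m$, the subdifferential on a vertex ray is

$$\partial H(Re_t)=\big\{Re_t(\bar m+i\nu):\ |\nu|\le(\bar m-m_0)\tan\tfrac\theta2\big\}.$$

Put $\omega_t=R_t/R_{t-1}$. The extrapolated point equals $R_te_{t+1}\big[(1+\alpha_t)e^{-i\theta}-\alpha_t\omega_t^{-1}e^{-2i\theta}\big]$. Hence $u_{t+1}=\omega_{t+1}R_te_{t+1}$ with

$$(1+\bar m)\,\omega_{t+1}=(1+\alpha_t)\cos\theta-\alpha_t\omega_t^{-1}\cos2\theta,\tag{13}$$

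provided that

$$\big|(1+\alpha_t)\sin\theta-\alpha_t\omega_t^{-1}\sin2\theta\big|<(\bar m-m_0)\,\omega_{t+1}\tan\tfrac\theta2.\tag{14}$$

At $\alpha_t=1$, $\omega_t=\lambda$ and $m_0=0$, Equation (13) gives $\omega_{t+1}=\lambda$, and Equation (14) reduces to Equation (12). The derivative of $\omega_{t+1}$ with respect to $\omega_t$ at that point is

$$\frac{\cos2\theta}{2\lambda\cos\theta-\cos2\theta}.$$

Its modulus is less than one, because $\lambda\cos\theta>\cos^2\theta>\max\{0,\cos2\theta\}$.

Therefore, for a small interval $I$ around $\lambda$, large $t$ and small $m_0$, the maps (13) are uniform contractions of $I$ into itself, and Equation (14) holds on $I$. Their values at $\lambda$ tend to $\lambda$, so $\omega_t\to\lambda$. □

**Theorem 10.** *Assume $(M_1)$. For every $N\ge5$ and $\lambda\in(\cos\theta,\lambda_N)$ there is a problem on $\mathbb R^3$ satisfying $(K)$ and $(D^+)$, with $\beta>\rho=0$, $f$ quadratic and $g$ piecewise linear-quadratic, such that*

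$$r=\frac{\lambda^2}{2\lambda\cos\theta-\cos2\theta}$$

*and NAPG has factor exactly $\lambda$ for a nonempty open set of starting points. As $\lambda\uparrow\lambda_N$, we have $\Lambda(r)-\lambda\to0$. The exponent $1/4$ in Theorem 7(ii) cannot be replaced by a larger one.*

*Proof.* We must bring NAPG from rest into the regime of Lemma 9. A third coordinate $s$ will serve as a clock that switches on prescribed forces during the first $t_0$ steps.

Put $u_{-1}=1$ and $u_t=\lambda^te_t$ for $0\le t\le t_0$, and continue as in Lemma 9. Then $|u_t|\le1$ for all $t$. Define

$$c_t=u_{t-1}+\alpha_{t-1}(u_{t-1}-u_{t-2})-(1+\bar m)u_t\quad(1\le t\le t_0),\qquad c_{t_0+1}=0 .$$

Next let $s_{-1}=s_0$ and

$$s_t=s_{t-1}+\alpha_{t-1}(s_{t-1}-s_{t-2})-\frac1t\qquad(1\le t\le t_0+1),$$

with $s_0$ chosen so that $s_{t_0+1}=0$. Then $s_0>s_1>\dots>s_{t_0+1}$.

Fix $m_0>0$ so small that Lemma 9 applies and the numbers $\sigma_t=1/t-m_0s_t$, $1\le t\le t_0+1$, are positive and strictly decreasing. Choose affine functions $\ell_t$ with slopes $\sigma_t$ so that $\ell_t$ and $\ell_{t+1}$ cross at $(s_t+s_{t+1})/2$. There is then $\delta>0$ with $\ell_t(s_t)\ge\ell_k(s_t)+\delta$ for all $k\ne t$. Take $T>0$ with $T^2\delta>2\max_t|c_t|$, and define

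$$\widehat H(u,s)=H(u)+\frac{m_0}2s^2+\max_{1\le t\le t_0+1}\big\{\langle c_t,u\rangle+T^2\ell_t(s/T)\big\}\quad(s\ge0),$$

with $\widehat H(u,s)=+\infty$ for $s<0$. Put

$$\gamma=1,\qquad \beta=\frac{m_0}{1+m_0},\qquad f=\frac\beta2\|\cdot\|^2,\qquad g=(1-\beta)\widehat H-f .$$

Then $g$ is convex and piecewise linear-quadratic, and $P_\gamma=\mathrm{Prox}_{\widehat H}$.

We claim that $\zeta_t=(u_t,Ts_t)$, with $s_t=0$ for $t>t_0$, is a run of NAPG. By the choice of $T$, the only active term of the maximum at $\zeta_t$, for $t\ge1$, is the one with index $\min\{t,t_0+1\}$. We check the condition $v_{t-1}-\zeta_t\in\partial\widehat H(\zeta_t)$ one component at a time.

- In the $u$-component, it follows for $t\le t_0$ from $\bar mu_t\in\partial H(u_t)$ and the definition of $c_t$. For $t>t_0$ it follows from Lemma 9.
- In the $s$-component, it follows for $t\le t_0+1$ from $1/t=m_0s_t+\sigma_t$. For later $t$, the $s$-component of $v_{t-1}$ is nonpositive, so it lies in $(-\infty,T\sigma_{t_0+1}]$ as required.

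This run has factor $\lambda$.

The dominance of the last term and Equation (14) are strict inequalities. By continuity, a run from any nearby starting point lies on the same vertex rays at times $t_0+1$ and $t_0+2$, with ratio in $I$, and has $s=0$ from time $t_0+2$ onward. By Lemma 9, it also has factor $\lambda$.

Near the origin, $P_\gamma(u,s)=(\mathrm{Prox}_H(u),0)$, so $\zeta^*=0$. Since $\mathcal N\ge|\cdot|$, Euler's identity gives $|\mathrm{Prox}_H(u)|\le|u|/(1+\bar m)$. On the vertex rays, $\mathrm{Prox}_H(u)=u/(1+\bar m)$. Hence $r=1/(1+\bar m)$.

Finally, $\cos\theta=(\lambda_N^2+2\lambda_N-1)/2$. The first identity in Equation (9) therefore shows that $\bar m\to m(\lambda_N)$ as $\lambda\uparrow\lambda_N$, so $\Lambda(r)\to\lambda_N$. As $N\to\infty$, we have $\lambda_N\to1$ and $m(\lambda_N)\sim4(1-\lambda_N)$. Thus $\log r/\log\lambda$ can be made arbitrarily close to $4$. □

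## 5 Unbounded loss without directional derivatives

The example of this section rests on one observation. PGM creeps along a valley that is flat on only one side of the minimizer. NAPG instead overshoots and loses that component completely within a bounded number of steps. We use such a valley to lead PGM, but not NAPG, into a region of fast convergence.

**Lemma 11.** *Assume $(M_b)$ and let $0<\bar p<4b/(1+b)^2$. There are integers $t_0$ and $k_0$ with the following property. If $t_1\ge t_0$ and a real sequence satisfies*

$$0\le z_{t+1}\le\bar p\,\big(z_t+\alpha_t(z_t-z_{t-1})\big)_+\qquad(t\ge t_1),$$

*then $z_t=0$ for all $t\ge t_1+k_0-1$.*

*Proof.* Choose $t_0$ and $c>0$ so that $2\sqrt{\bar p\alpha_t}-\bar p(1+\alpha_t)\ge c$ for $t\ge t_0$. If $z_t=0$ for some $t\ge t_1+2$, then all later terms vanish. As long as the terms are positive, the ratios $\omega_t=z_t/z_{t-1}$ satisfy

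$$0<\omega_{t+1}\le\bar p\,(1+\alpha_t-\alpha_t/\omega_t)\le\min\{2,\ \omega_t-c\},$$

because $\omega_t+\bar p\alpha_t/\omega_t\ge2\sqrt{\bar p\alpha_t}$. This can hold for at most $1+2/c$ consecutive indices. □

**Theorem 12.** *Let $\beta,\varepsilon\in(0,1)$, let $(\alpha_t)$ satisfy $(M_b)$, and put*

$$p_*=\min\Big\{1-\beta,\ \frac{4b}{(1+b)^2}\Big\}.$$

*There is a $\beta$-strongly convex function $f$ on $\mathbb R^2$, depending on $\beta$, $\varepsilon$ and $(\alpha_t)$, with $1$-Lipschitz gradient and minimizer $0$, such that for $g=0$ and $\gamma=1$:*

*(i) there is a constant $C$ with $\|P_\gamma^k(w)\|\le C\varepsilon^k\|w\|$ for all $w\in\mathbb R^2$ and $k\ge0$;*

*(ii) NAPG has factor at least $\sqrt{bp_*}-\varepsilon$ from every nonzero starting point $(x_0,z_0)$ with $|x_0|\ge\varepsilon|z_0|$.*

*Proof.* Choose numbers $0<p<p_1<p_2<\bar p<p_*$ and $0<\lambda<\lambda'<\sqrt{bp}$ with $\lambda\ge\sqrt{bp_*}-\varepsilon$. Put $\eta=1-p/\bar p$. The construction has three more parameters, chosen in this order: a small $\kappa\in(0,\eta]$, a small $\delta>0$, and a large $\Gamma>1/(\kappa\delta)$.

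*Step 1: the function.* Define

$$\Phi_0(x,z)=\begin{cases}\frac p2x^2,&\kappa z\le\eta|x|,\\[2pt] \frac{\bar p}2(|x|-\kappa z)_+^2+\frac{p\kappa^2}{2\eta}z^2,&\kappa z\ge\eta|x|.\end{cases}$$

The two formulas and their gradients agree where $\kappa z=\eta|x|$. So $\Phi_0$ is $\mathcal C^1$ and piecewise quadratic. The Hessian of each piece lies between $0$ and $\mathrm{diag}(\bar p,0)+\mathcal O(\kappa)I$.

Let $h$ be the convex $\mathcal C^1$ function that vanishes on $(-\infty,0]$, has $h''=\bar p$ on the intervals $(\delta\Gamma^j,\Gamma^j)$, $j\in\mathbb Z$, and is affine between them. Then

$$0\le h'(z)\le\bar p\,z_+ .\tag{15}$$

Set

$$\Phi(x,z)=\Phi_0(x,z)+\frac\kappa2\big[(z+x)_+^2+(z-x)_+^2\big]+h(z),\qquad f=\frac12\|\cdot\|^2-\Phi .$$

Almost everywhere, $0\preceq\nabla^2\Phi\preceq(\bar p+\mathcal O(\kappa))I$. For small $\kappa$, therefore, $f$ is $\beta$-strongly convex with $1$-Lipschitz gradient, whatever $\delta$ and $\Gamma$ are. Its minimizer is $0$, and $P_\gamma=\nabla\Phi$.

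We also require that $p+2\kappa\le p_1$, $\bar p+3\kappa<1$ and $4\kappa\le\varepsilon^2$. Writing $(x^+,z^+)=\nabla\Phi(x,z)$, direct differentiation gives

$$\|(x^+,z^+)-(px,h'(z))\|\le8\kappa\|(x,z)\|,\tag{16}$$

$$|x^+|\le p_1|x|,\qquad z^+\ge0,\qquad z^+\ge h'(z)+\kappa(z+|x|)\ \text{ if }z\ge0.\tag{17}$$

On the cone $\mathcal C=\{|x|\le\kappa z\}$ we have

$$x^+=2\kappa x,\qquad z^+=\sigma z+h'(z),\qquad \sigma=2\kappa+\frac{p\kappa^2}\eta\in[2\kappa,3\kappa].\tag{18}$$

In particular, $\mathcal C$ is invariant under $P_\gamma$.

*Step 2: NAPG is slow.* Write $\zeta_t=(x_t,z_t)$, $X_t=(x_t,x_{t-1})$, $Z_t=(z_t,z_{t-1})$ and $Y_t=(X_t,Z_t)$. We compare NAPG with the model obtained by replacing $\nabla\Phi$ with $(x,z)\mapsto(px,h'(z))$. Both maps are nonexpansive and vanish at $0$. By Equation (16), after $k$ steps from a common state $Y$, the two states have norm at most $C_k\|Y\|$ and differ by at most $C_k\kappa\|Y\|$. Here $C_k$ depends only on $k$.

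In the model, $X_{t+1}=J_tX_t$, where

$$J_t=\begin{pmatrix}p(1+\alpha_t)&-p\alpha_t\\1&0\end{pmatrix}.$$

Since $p<4b/(1+b)^2$, the limit of $J_t$ has non-real eigenvalues of modulus $\sqrt{bp}$. It is therefore similar to $\sqrt{bp}$ times a rotation. Hence there are a norm $|\cdot|_*$ and an index $t_0\ge2$ with $|J_tX|_*\ge\lambda'|X|_*$ for all $t\ge t_0$.

Enlarge $t_0$ so that Lemma 11 applies. By Equation (15), from any state at a time $t\ge t_0$, the model reaches $Z_{t+k_0}=0$.

Let the starting point be as in (ii). In the model, $X_{t_0}$ is $x_0$ times a fixed vector. That vector is nonzero, because $x_1=px_0$ and $J_t$ is invertible for $t\ge2$. Consequently there is a constant $B$, independent of $\kappa$, $\delta$, $\Gamma$ and the starting point, such that for small $\kappa$ the true run satisfies

$$0<\|Y_t\|\le B|X_t|_*\tag{19}$$

at $t=t_0$. We may also assume that $\|X\|\le\frac B2|X|_*$ for all $X$.

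Suppose that Equation (19) holds at some $t\ge t_0$. If $\kappa$ is small enough, then

$$|X_{t+k_0}|_*\ge\big((\lambda')^{k_0}-C_{k_0}B\kappa\big)|X_t|_*\ge\lambda^{k_0}|X_t|_*,$$

$$\|Z_{t+k_0}\|\le C_{k_0}B\kappa|X_t|_*\le\tfrac B2|X_{t+k_0}|_* .$$

So Equation (19) holds at $t+k_0$. By induction, $|X_{t_0+jk_0}|_*\ge\lambda^{jk_0}|X_{t_0}|_*$ for all $j\ge0$, which proves (ii). We now fix $\kappa$. The conclusion of this step holds for all $\delta$ and $\Gamma$.

*Step 3: PGM enters $\mathcal C$ within a bounded number of steps.* Choose $l$ with $(p_2/p_1)^l>\kappa^{-2}$, and put $\delta=\kappa p_2^{\,l}(1-p_2/\bar p)$. Then

$$h'(z)\ge\bar p\,(z-\delta\Gamma^j)\ge p_2z\qquad\text{for }z\in[\kappa p_2^{\,l}\Gamma^j,\Gamma^j].\tag{20}$$

Let $(x_k,z_k)$ be any orbit of PGM. By Equation (17), $z_k\ge\kappa|x_k|$ and $z_{k+1}\ge\kappa z_k$ for $k\ge2$. As long as the orbit remains outside $\mathcal C$, we have for $k\ge2$

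$$0<z_k<|x_k|/\kappa\le\kappa^{-2}p_1^{k-2}z_2 .$$

Choose $j$ with $\Gamma^j<z_2\le\Gamma^{j+1}$. Within a number of steps that depends only on $\kappa$, $p_1$ and $\Gamma$, the orbit either enters $\mathcal C$ or reaches a first index $k\ge3$ with $z_k\le\Gamma^j$.

In the latter case $z_k>\kappa\Gamma^j$. Equations (17) and (20) and the monotonicity of $h'$ give $z_{k+i}\ge p_2^{\,i}z_k$ for $0\le i\le l$. Hence

$$|x_{k+l}|\le p_1^{\,l}z_k/\kappa<\kappa p_2^{\,l}z_k\le\kappa z_{k+l},$$

so the orbit is in $\mathcal C$ at time $k+l$.

*Step 4: PGM is fast in $\mathcal C$.* Consider a nonzero orbit starting in $\mathcal C$. By Equations (15) and (18),

$$\sigma z_k\le z_{k+1}\le(\bar p+3\kappa)z_k .$$

Call step $k$ *slow* if $z_k$ lies in one of the bands $[\delta\Gamma^j,\Gamma^j/\kappa]$. Otherwise $z_k\in(\Gamma^j/\kappa,\delta\Gamma^{j+1})$ for some $j$. Then $h'(z_k)=h'(\Gamma^j)\le\kappa z_k$, so $z_{k+1}\le4\kappa z_k\le\varepsilon^2z_k$.

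Each band contains at most $l'$ iterates, where $l'$ does not depend on $\Gamma$. The first $k$ iterates lie in $[\sigma^kz_0,z_0]$, and this interval meets at most $2+k\log(1/\sigma)/\log\Gamma$ bands. Choose $\Gamma$ so that also $\log\Gamma\ge2l'\log(1/\sigma)$. At most $2l'+k/2$ of the first $k$ steps are then slow, and so

$$z_k\le\varepsilon^{k-4l'}z_0 .$$

Since $|x_k|\le\kappa z_k$ in $\mathcal C$ and $P_\gamma$ is nonexpansive, this estimate and Step 3 prove (i). □

**Remark 3.** For $b=1$ we have $\sqrt{bp_*}=\sqrt{1-\beta}$. For Nesterov's constant momentum $b=\frac{1-\sqrt\beta}{1+\sqrt\beta}$ we have $\sqrt{bp_*}=1-\sqrt\beta$. In both cases this is the factor of the method on the slowest quadratic of the class, $\frac\beta2x^2$.

Letting $\varepsilon\to0$ shows that, for any $b\in(0,1]$ and any $c>0$, the inequality $\lambda\le r^{c}$ fails under $(K)$ alone. Thus Theorem 7 is among the properties of tame convex problems that general smooth convex functions do not share; see [6] for others.

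**Remark 4.** The same behaviour occurs with a quadratic smooth term. The map $w\mapsto\nabla\Phi(w/(1-\beta))$ is a nonexpansive gradient of a convex function, so it equals $\mathrm{Prox}_g$ for some convex $g$. With this $g$, $f=\frac\beta2\|\cdot\|^2$ and $\gamma=1$, we again have $P_\gamma=\nabla\Phi$.

## 6 Gradient mapping and Ravine method

Let $G_\gamma=(I-P_\gamma)/\gamma$. The Ravine accelerated proximal gradient method is

$$(\mathrm{RAPG})\quad\begin{cases}u_t=v_t-\gamma G_\gamma(v_t),\\ v_{t+1}=u_t+\alpha_{t+1}(u_t-u_{t-1}),\end{cases}\qquad u_{-1}=v_0 .$$

As observed in [1, 4], the substitution $\zeta_{t+1}=u_t$ turns it into NAPG with the same sequence $(v_t)$.

**Theorem 13.** *Assume $(K)$ and $(M_b)$, and let $(\zeta_t)$ have factor $\lambda$. Then $(v_t)$ has factor $\lambda$. The sequences $G_\gamma(\zeta_t)$ and $G_\gamma(v_t)$ have factor at most $\lambda$, and $F(\zeta_t)-F(\zeta^*)$ has factor at most $\lambda^2$. If $\beta>\rho$, these three bounds are equalities.*

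*Proof.* The first claim follows from

$$\|\zeta_{t+1}-\zeta^*\|\le\|v_t-\zeta^*\|\le2\|\zeta_t-\zeta^*\|+\|\zeta_{t-1}-\zeta^*\| .$$

Lemma 1 gives

$$\frac{\beta-\rho}{1-\gamma\rho}\|w-\zeta^*\|\le\|G_\gamma(w)\|\le\frac2\gamma\|w-\zeta^*\| .$$

Strong convexity and Lemma 3 with $w=\zeta^*$ give

$$\frac{\beta-\rho}2\|\zeta_{t+1}-\zeta^*\|^2\le F(\zeta_{t+1})-F(\zeta^*)\le\frac{1-\gamma\rho}{2\gamma}\|v_t-\zeta^*\|^2 .$$

The remaining claims follow from these two estimates. □

The examples of Theorems 10 and 12 have $\beta>\rho$. Hence both the upper and the lower bounds carry over to the Ravine iterates, the gradient mapping and the objective gap at $\zeta_t$.

## 7 Conclusion

For momentum tending to one, NAPG needs two steps to match one step of PGM on non-degenerate problems. Under $(K)$, we proved that it needs at most four when $f$ is twice differentiable at the minimizer and $g$ is semialgebraic, and that the number four is optimal. It needs at most eighteen when both terms are semialgebraic; we do not claim that this constant is optimal. For general strongly convex problems no finite number suffices, even in the plane and with $g=0$. These statements concern asymptotic linear factors, and they leave intact the advantage of extrapolation in the initial phase and in the worst case over convex problems.

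## References

[1] H. Attouch and J. Fadili. From the Ravine method to the Nesterov method and vice versa: a dynamical system perspective. *SIAM Journal on Optimization*, 32:2074–2101, 2022.

[2] J.-F. Aujol, C. Dossal, and A. Rondepierre. FISTA is an automatic geometrically optimized algorithm for strongly convex functions. *Mathematical Programming*, 204:449–491, 2024.

[3] C. Bao, L. Chen, and J. Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. *arXiv:2308.14080*, 2023.

[4] M. Barik and S. R. Pattanaik. Lyapunov-based analysis on first order method for composite strong-weak convex functions. Preprint.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[6] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

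[7] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra and its Applications*, 9:95–101, 1974.

[8] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166:968–982, 2015.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *arXiv:2307.11291*, 2023.

[11] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.

[12] B. Li, B. Shi, and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM Journal on Optimization*, 34:2150–2168, 2024.

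[13] H. Li and X. Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. *arXiv:2611.10205*, 2026.

[14] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27:408–437, 2017.

[15] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[16] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269:543–547, 1983.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[18] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 15:715–732, 2015.

[19] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. *arXiv:2610.15125*, 2026.

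[20] S. Tao, D. Boley, and S. Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. *SIAM Journal on Optimization*, 26:313–336, 2016.

[21] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *Journal of Optimization Theory and Applications*, 178:455–476, 2018.

[22] K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. *arXiv:2509.09295*, 2025.

[23] W. Zhang and M. Yan. Linear convergence of adaptive accelerated gradient methods: a unified framework. *arXiv:2611.27366*, 2026.
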